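# Loss of the Interface Term in Discretized Optimal Control of the Planar Lasso Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong stationarity system for optimal control of the lasso problem in $H_0^1(\Omega)$ contains an integral over the zero level set of the state, with coefficient $2/|\nabla y|$. Its finite dimensional counterpart contains no such term. We ask whether the term reappears under mesh refinement, for tracking-type problems on convex polygons and linear elements on quasi-uniform meshes. It does if the $L^1$-norm is integrated exactly. For every quadrature rule with positive weights, however accurate, the coefficient is lost: under nondegeneracy assumptions on the state and the adjoint state, a solution of the system with any bounded, uniformly positive coefficient is a limit of strict discrete local minimizers. For mass lumping on non-obtuse meshes, every neighborhood of a strict local minimizer with nonzero interface term contains at least $\exp(ch^{-1/48})$ discrete local minimizers, as well as uncountably many non-stationary limits of such minimizers.

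**Mathematics Subject Classification (2020).** 49J40, 49K20, 49M25, 65N30.

**Keywords.** Optimal Control of Variational Inequalities, Strong Stationarity, Quadrature, Pinning.

## 1. Introduction

We study the discretization of the optimal control problem

$$\min_{u\in L^2(\Omega)}\ F(u):=J(S(u),u),\qquad J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2, \tag{P}$$

where $y=S(u)\in H_0^1(\Omega)$ solves the variational inequality (VI) of the second kind

$$a(y,v-y)+\|v\|_1-\|y\|_1\ge (f+u,v-y)\qquad\forall v\in H_0^1(\Omega). \tag{1.1}$$

Here $a(y,v)=\int_\Omega\nabla y\cdot\nabla v\,dx$. This VI is the lasso problem of Christof, Meyer, Schweizer and Turek [6, Section 3.3]. Using the sensitivity analysis of [5], they derive a strong stationarity system for it. Away from the degenerate zeros of $y$, the adjoint state $p=-\alpha u$ satisfies

$$a(p,v)+\int_{\mathcal M(y)}\theta\,p\,v\,ds=(y-y_d,v) \tag{1.2}$$

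with $\mathcal M(y)=\{y=0,\ \nabla y\neq0\}$ and $\theta=2/|\nabla y|$.

The interface integral is attributed in [6, Remark 3.9] to a lack of polyhedricity. If the $L^1$-norm is replaced by a quadrature sum, the VI becomes polyhedral. No such term appears in the finite dimensional strong stationarity system of [8]. Since the computation of strongly stationary points is the problem left open in [6], it is natural to ask: *does the interface integral emerge from the discrete optimality systems as the mesh is refined, and if not, what replaces it?*

We answer this question in two dimensions, for linear finite elements on quasi-uniform meshes.

- With exact integration, limits of discrete stationary points satisfy (1.2) with $\theta=2/|\nabla y|$, away from the degenerate zeros of $y$ (Theorem 3.1).
- With any positive quadrature rule, a solution of (1.2) with an *arbitrary* bounded, uniformly positive $\theta$ is a limit of strict discrete local minimizers (Theorem 3.3). We assume here that the zero set of $y$ is compact and nondegenerate, that $p\ne0$ on it, and that $|p|\le C|y|$ near $\partial\Omega$. For mass lumping, $\theta\ge0$ is necessary (Proposition 3.5).
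- With mass lumping on non-obtuse meshes, this loss affects every strict local minimizer of (P) whose interface term is not zero. Each of its neighborhoods contains at least $\exp(ch^{-1/48})$ discrete local minimizers and uncountably many non-stationary limits of such minimizers (Theorem 3.6). No assumption on the remaining zero set is needed.

Meyer and Weymuth [13] prove error estimates for suitably selected discrete local minimizers, for exact integration and under quadratic growth. Algorithms for the polyhedral problem are developed in [4, 8], and optimality systems obtained by smoothing can be found in [7]. To our knowledge, the limits of arbitrary discrete stationary points of (P) have not been studied.

The mechanism behind our results is the pinning of an interface by a discrete medium. This effect is well known for lattice and oscillatory energies, see [2, 9, 10]. In the Bernoulli problems of [9, 10], it replaces the free boundary condition by a bounded interval of admissible slopes. Here the interval is a half-line, on any quasi-uniform mesh. Local minima caused by quadrature have also been reported in a Lotka–Volterra control problem [1]. We construct local minimizers by minimizing over a ball, as in [12, 13], after adding a term that depends only on the discrete sign pattern. The main task is to show that this term creates no artificial constraint.

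**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_r$ for the $L^r$-norm. The subdifferential of $|\cdot|$ is denoted by $\operatorname{Sign}$. For $y\in C^1(\Omega)$, we set $\Sigma(y):=\{x\in\Omega: y=0,\ \nabla y=0\}$. The relation $A\lesssim B$ means $A\le CB$ with $C$ independent of $h$.

## 2. Stationarity Before and After Discretization

**Assumption 2.1 (Standing Assumptions).**

- $\Omega\subset\mathbb R^2$ is a bounded convex polygon, $\alpha>0$, $y_d\in L^2(\Omega)$, and $f\in L^4(\Omega)$.
- $V_h\subset H_0^1(\Omega)$ is the space of linear finite elements on a shape-regular, quasi-uniform triangulation of width $h\to0$.
- $\nu_h$ is either the Lebesgue measure (*exact integration*) or a *quadrature rule*. The latter means $\nu_h=\sum_T\nu_T$, where $\nu_T\ge0$ is a measure with finite support in the closed triangle $T$ and total mass $|T|$.

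We denote the set of quadrature points in $\Omega$ by $X_h$. Points on $\partial\Omega$ play no role. *Mass lumping* is the rule with weight $|T|/3$ at each vertex of $T$. The nodal interpolation, the Ritz projection and the discrete Laplacian are denoted by $I_h$, $R_h$ and $\Delta_h$.

The discrete state $y=S_h(u)\in V_h$ solves (1.1) in $V_h$, with $\|v\|_1$ replaced by $\int|v|\,d\nu_h$. Equivalently, there is a function $\lambda$ with $\lambda\in\operatorname{Sign}(y)$ $\nu_h$-a.e. and

$$a(y,v)+\int\lambda v\,d\nu_h=(f+u,v)\qquad\forall v\in V_h. \tag{2.1}$$

The discrete problem (P$_h$) is to minimize $F_h(u):=J(S_h(u),u)$ over $L^2(\Omega)$. The basic estimates for $S$ and $S_h$ are collected in Lemma A.1. In particular, $S(u)\in C^1(\bar\Omega)$ for $u\in L^4(\Omega)$.

We call $u$ *stationary* for (P) if

$$\liminf_{s\searrow0}\frac{F(u+sd)-F(u)}{s}\ge0\qquad\forall d\in L^2(\Omega),$$

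and likewise for (P$_h$). Whenever directional derivatives exist, this is B-stationarity. Throughout, $p:=-\alpha u$, and similarly for $\bar p$ and $p_h$. The first lemma is Mignot's argument, see [14] and [6, Lemma 2.6].

**Lemma 2.2.** *If $u$ is stationary for (P), then $p\in H_0^1(\Omega)$ and $\|\nabla p\|\lesssim\|S(u)-y_d\|$. The same holds for (P$_h$), with $V_h$ and $S_h$ in place of $H_0^1(\Omega)$ and $S$.*

*Proof.* Stationarity and the Lipschitz continuity of $S$ give $(p,d)\lesssim\|S(u)-y_d\|\,\|d\|_{H^{-1}}$ for all $d\in L^2(\Omega)$. The claim follows by duality. In the discrete case, replace $\|d\|_{H^{-1}}$ by $\sup_{v\in V_h}(d,v)/\|\nabla v\|$. $\square$

Let $Q\Subset\Omega$ be a square, written as $(-R,R)^2$ after a rigid motion. We call a Lipschitz function $y$ *transversal in $Q$ with constant $c_0>0$* if

$$\partial_2y\ge c_0\ \text{ in }Q,\qquad \pm y(\cdot,\pm R/4)\ge c_0 .$$

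Its zero set in $Q$ is then a graph $x_2=\gamma(x_1)$ with $|\gamma|<R/4$. For $y\in C^1(\Omega)$, every point of $\mathcal M(y)$ is the center of such a square. Integration along vertical lines gives

$$|\{x\in Q:|y|\le|w|\}|\le C\|w\|_{W^{1,1}(Q)}. \tag{2.2}$$

For $\varphi\in C_c^1(Q)$, $v\in C_c^\infty(Q)$ and $y=S(u)$, we define

$$G_\varphi(u):=F(u)-\int_{\{y>0\}}\varphi\,dx,$$

$$\mathcal R_\varphi(u;v):=(y-y_d,v)-a(p,v)-\int_{\mathcal M(y)}\frac{(2p+\varphi)v}{|\nabla y|}\,ds .$$

**Lemma 2.3.** *Let $u\in H^1_0(\Omega)$ with $\|\nabla u\|\le K$, and let $y=S(u)$ be transversal in $Q$ with constant $c_0$. Suppose that $\|\varphi\|_{C^1},\|v\|_{C^2}\le1$. Then, for $0<\varepsilon\le\varepsilon_0$, there is a direction $d_\varepsilon$ with $\|d_\varepsilon\|_\infty\le C/\varepsilon$ and*

$$|G_\varphi(u+sd_\varepsilon)-G_\varphi(u)-s\mathcal R_\varphi(u;v)|\le C(s\varepsilon^{1/2}+s^2/\varepsilon)\qquad\forall s\in(0,\varepsilon].$$

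*The constants $C$ and $\varepsilon_0$ depend only on $K$, $c_0$, $Q$ and the data.*

*Proof.* Interior $W^{2,4}$-regularity bounds $y$ in $C^{1,1/2}(\bar Q)$. Hence the zero set of $y+sv$ in $Q$ is a graph $\gamma_s$ with

$$\gamma-\gamma_s=s\,(v/\partial_2y)(\cdot,\gamma)+O(s^{3/2}).$$

Put $\xi_s:=\operatorname{sign}(y+sv)-\operatorname{sign}y$ and $\langle\mathfrak m,w\rangle:=2\int_{\mathcal M(y)}vw/|\nabla y|\,ds$. For $w\in H_0^1(\Omega)$, we have

$$(\xi_s,w)=2\int_{-R}^R\int_{\gamma_s}^{\gamma}w\,dx_2\,dx_1,\qquad |w(x)-w(x_1,\gamma)|\le|x_2-\gamma|^{1/2}\|\partial_2w(x_1,\cdot)\|_{L^2}. \tag{2.3}$$

Thus $\|\xi_s-s\mathfrak m\|_{H^{-1}}\le Cs^{3/2}$.

Set $d_\varepsilon:=-\Delta v+\xi_\varepsilon/\varepsilon$, so that $\|d_\varepsilon\|^2\le C/\varepsilon$. Since $y+sv=S(u-s\Delta v+\xi_s)$, the Lipschitz continuity of $S$ yields

$$S(u+sd_\varepsilon)=y+sv+e,\qquad\|\nabla e\|\le Cs\varepsilon^{1/2}.$$

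Moreover, $(p,d_\varepsilon)=a(p,v)+\langle\mathfrak m,p\rangle+O(\varepsilon^{1/2})$. Expanding $J$ gives the claim for $\varphi=0$. By (2.2), applied to $y+sv$ and $e$, the integral of $\varphi$ changes by

$$\tfrac12(\xi_s,\varphi)+O(s\varepsilon^{1/2})=\tfrac s2\langle\mathfrak m,\varphi\rangle+O(s\varepsilon^{1/2}).\qquad\square$$

This gives the following local form of [6, (3.12b)].

**Proposition 2.4 (Adjoint Equation).** *If $u$ is stationary for (P) and $y=S(u)$, then (1.2) holds with $\theta=2/|\nabla y|$ for all $v\in C_c^\infty(\Omega\setminus\Sigma(y))$. Moreover, $p\in W^{1,4}_{\rm loc}(\Omega\setminus\Sigma(y))$, so $p$ is continuous there.*

*Proof.* By a partition of unity, we may assume that $v$ is supported either in $\{y\ne0\}$ or in a square in which $y$ is transversal. In the first case, $S(u-s\Delta v)=y+sv$ for small $|s|$, and (1.2) follows. In the second case, apply Lemma 2.3 to $\pm v$ with $\varphi=0$, and let first $s$ and then $\varepsilon$ tend to zero.

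Functions in $W^{1,4/3}$ have $L^2$-traces on $C^1$-curves. Hence $\Delta p\in W^{-1,4}_{\rm loc}(\Omega\setminus\Sigma(y))$, which gives the regularity. $\square$

We turn to (P$_h$). For $v\in V_h$ and $\xi\in L^\infty(\nu_h)$, define $d=d(v,\xi)\in V_h$ by

$$(d,z)=a(v,z)+\int\xi z\,d\nu_h\qquad\forall z\in V_h .$$

Then $\|d\|\lesssim\|\Delta_hv\|+\|\xi\|_{L^2(\nu_h)}$. If $(u,y,\lambda)$ satisfies the linear equation (2.1), so does $(u+d,y+v,\lambda+\xi)$. For $u\in V_h$, we have the identity

$$J(y+v,u+d)-J(y,u)=\langle\mu,v\rangle-\int\xi p\,d\nu_h+\tfrac12\|v\|^2+\tfrac\alpha2\|d\|^2, \tag{2.4}$$

where $\langle\mu,v\rangle:=(y-y_d,v)-a(p,v)$.

For mass lumping, $\lambda$ is unique. In this case we write $b_i$ for the nodal basis, $m_i$ for the weights, $y_i,p_i,\lambda_i$ for nodal values, and $\mu_i:=\langle\mu,b_i\rangle$.

**Lemma 2.5.** *For a quadrature rule, every stationary point of (P$_h$) is a strict local minimizer. For mass lumping, $u\in V_h$ is stationary if and only if, at all interior nodes,*

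$$\begin{aligned}&\mu_i=0\ \text{ if }y_i\ne0,&&\lambda_i\mu_i\ge0\ \text{ if }y_i=0,\ |\lambda_i|=1,\\&p_i\le0\ \text{ if }y_i=0,\ \lambda_i<1,\qquad&&p_i\ge0\ \text{ if }y_i=0,\ \lambda_i>-1.\end{aligned} \tag{2.5}$$

*Proof.* The state $S_h(u)$ is a continuous, piecewise affine function of the $L^2$-projection of $u$ onto $V_h$. Hence, for small $d$,

$$F_h(u+d)=F_h(u)+F_h'(u;d)+\tfrac12\|S_h'(u;d)\|^2+\tfrac\alpha2\|d\|^2 .$$

This proves the first claim. The conditions (2.5) follow from (2.4) by varying a single $y_i$ or $\lambda_i$. Conversely, they make each term $\mu_iv_i-m_ip_i\xi_i$ nonnegative for every small variation with $\lambda+\xi\in\operatorname{Sign}(y+v)$. $\square$

The system (2.5) is the discrete strong stationarity system, cf. [8]. It implies $\mu_ip_i\ge0$.

## 3. Limits for Concrete Discretizations

### 3.1. Exact Integration

**Theorem 3.1 (Consistency).** *Let $\nu_h$ be the Lebesgue measure, and let $u_h$ be stationary for (P$_h$) and bounded in $L^2(\Omega)$. Then a subsequence converges in $L^2(\Omega)$. Every limit $u$ lies in $H_0^1(\Omega)$ and satisfies (1.2) with $y=S(u)$ and $\theta=2/|\nabla y|$ for all $v\in C_c^\infty(\Omega\setminus\Sigma(y))$.*

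*Proof.* By Lemmas 2.2 and A.1, we may assume that $p_h\rightharpoonup p$ in $H_0^1(\Omega)$ and $y_h:=S_h(u_h)\to y$ in $W^{1,\infty}(\Omega)$. Localize $v$ as in Proposition 2.4, and put

$$v_h:=I_hv,\qquad\xi_{h,s}:=\operatorname{sign}(y_h+sv_h)-\operatorname{sign}y_h .$$

The function $y_h+sv_h$ is the discrete state of $u_h+d(sv_h,\xi_{h,s})$. For fixed $h$, we have $\|\xi_{h,s}\|_1=O(s)$, so this change of the control is $O(s)$. Since $F_h$ is locally Lipschitz and $V_h$ is finite dimensional, stationarity and (2.4) give

$$\langle\mu_h,v_h\rangle\ge\limsup_{s\searrow0}\ (\xi_{h,s},p_h)/s .$$

If $v$ is supported in $\{y\neq0\}$, the right-hand side vanishes. Otherwise, the zero graphs $\gamma_h$ of $y_h$ and $\gamma_{h,s}$ of $y_h+sv_h$ converge uniformly to $\gamma$ as $(h,s)\to0$, and

$$(\gamma_h-\gamma_{h,s})/s\to(v/\partial_2y)(\cdot,\gamma)\quad\text{uniformly}.$$

As in (2.3), it follows that $\xi_{h,s}/s\to\mathfrak m$ in $H^{-1}(\Omega)$. Passing to the limit for $\pm v$ proves the claim. $\square$

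### 3.2. Arbitrary Quadrature Rules

**Assumption 3.2.** *The control $\bar u\in H_0^1(\Omega)$ and its state $\bar y=S(\bar u)$ have the following properties:*

- *The set $\Gamma:=\{x\in\Omega:\bar y(x)=0\}$ is nonempty and compact, and $\nabla\bar y\ne0$ on $\Gamma$.*
- *The pair $(\bar y,\bar p)$ satisfies (1.2) for all $v\in H_0^1(\Omega)$, with some $\theta\in L^\infty(\Gamma)$ such that $\operatorname{ess\,inf}\theta>0$.*
- *It holds $\bar p\neq0$ on $\Gamma$, and $|\bar p|\le C|\bar y|$ near $\partial\Omega$.*

As in Proposition 2.4, the second condition gives $\bar p\in W^{1,4}_{\rm loc}(\Omega)$. Together with $H^2$-regularity near $\partial\Omega$, it gives $\bar p\in W^{1,4}(\Omega)$.

**Theorem 3.3 (Every Positive Coefficient Occurs).** *Let Assumption 3.2 hold, and let $\nu_h$ be any quadrature rule. Then, for all small $h$, (P$_h$) has a strict local minimizer $u_h$ with $\|u_h-\bar u\|\le Ch^{1/6}$. Neither $C$ nor the threshold for $h$ depends on the rule. Unless $\theta=2/|\nabla\bar y|$ a.e. on $\Gamma$, the limit $\bar u$ is not stationary for (P).*

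*Proof.* The last statement follows from Proposition 2.4.

Choose a neighborhood $D\Subset\Omega$ of $\Gamma$ with $\bar p\ne0$ on $\bar D$, and put $\sigma:=\operatorname{sign}\bar p$ on $D$. Cover $\Gamma$ by finitely many squares $Q_k\subset D$ in which $\bar y$ is transversal. Fix an open set $D'$ with $\Gamma\subset D'\Subset\bigcup_kQ_k$.

Let $\bar\lambda:=\operatorname{sign}\bar y$ on $X_h\setminus\Gamma$ and $\bar\lambda:=\sigma$ on $X_h\cap\Gamma$, and set $P_0:=\{x\in X_h\cap D:\bar\lambda=\sigma\}$. We call a solution $(u,y,\lambda)$ of the linear equation (2.1) *admissible* if

- $\|u-\bar u\|\le\delta_0$,
- $\lambda\in\operatorname{Sign}(y)$ on $X_h\setminus D$, and $|\lambda|=1$ on $X_h\cap D$,
- the set $P:=\{x\in X_h\cap D:\lambda=\sigma\}$ contains $P_0$, and $\sigma y\ge0$ on $P$.

No sign is imposed on $y$ at the remaining points of $X_h\cap D$. We will minimize

$$\mathcal E:=J(y,u)+\int_{P\setminus P_0}(2|\bar p|-\eta)\,d\nu_h$$

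over all admissible triples. The constants $\delta_0\in(0,1]$ and $\eta>0$ are fixed below, independently of $h$.

*Step 1: A basic estimate.* For an admissible triple, put $\delta:=\|u-\bar u\|$, $e:=y-R_h\bar y$ and $\zeta:=\lambda-\bar\lambda$. Then

$$a(e,v)+\int\zeta v\,d\nu_h=(u-\bar u,v)+E_h(v)\qquad\forall v\in V_h, \tag{3.1}$$

where $E_h(v):=(\operatorname{sign}\bar y,v)-\int\bar\lambda v\,d\nu_h$. The rule integrates constants exactly, and the triangles meeting $\Gamma$ have total area $O(h)$. Hence $|E_h(v)|\lesssim h(\|\nabla v\|+\|v\|_\infty)$.

Admissibility gives $\zeta(y-\bar y)\ge|\zeta||\bar y|$ on $X_h$, and thus $\zeta e\ge|\zeta||\bar y|-Ch$. By Lemma A.1, $y$ is bounded in $W^{1,4}(\Omega)$. Testing (3.1) with $e$ and using (A.2), we find

$$\|\nabla e\|^2+\|\nabla(y-\bar y)\|^2\lesssim\delta^2+h,\qquad\|y-\bar y\|_\infty\lesssim(\delta^2+h)^{1/6}. \tag{3.2}$$

*Step 2: The boundary.* Let $\varrho:=\operatorname{dist}(\cdot,\partial\Omega)$. For small $\tau>0$, take a smooth logarithmic cut-off $0\le\chi\le1$ with

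$$\chi=1\text{ near }\partial\Omega,\qquad\chi=0\text{ on }\{\varrho\ge\tau\},\qquad\varrho|\nabla\chi|\le\tau .$$

We test (3.1) with $I_h(\chi^2e)$, which differs from $\chi^2e$ by at most $C_\tau h$ in $H^1$ and in $L^\infty$. Since $a(e,\chi^2e)\ge-\|e\nabla\chi\|^2$, Hardy's inequality and (3.2) give

$$\int\chi^2|\zeta||\bar y|\,d\nu_h\le\delta\|\chi e\|+\|e\nabla\chi\|^2+C_\tau h\le C\tau\delta^2+C_\tau h .$$

We first fix $\tau$ small. Then we fix $\delta_0$ so small that, for small $h$, $\|y-\bar y\|_\infty<|\bar y|$ outside $D'\cup\{\chi=1\}$. At such points $\zeta=0$. Using $|\bar p|\le C|\bar y|$ near $\partial\Omega$, we obtain $P\setminus P_0\subset D'$ and

$$\int_{X_h\setminus D}|\zeta||\bar p|\,d\nu_h\le\tfrac\alpha8\delta^2+Ch. \tag{3.3}$$

*Step 3: The interface.* Put $I:=\int_\Gamma(\sigma y)^+ds$. Every point of $\Gamma$ is within distance $Ch$ of a triangle contained in $\{\sigma\bar y\ge0\}$, and hence of a point of $P_0$. Since $y$ is bounded in $C^{0,1/2}$, we have $\sigma y\ge-Ch^{1/2}$ on $\Gamma$. Therefore, for some $c>0$,

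$$\int_\Gamma\theta\bar py\,ds\ge cI-Ch^{1/2}. \tag{3.4}$$

The triangles meeting $P\setminus P_0$ lie in $\{\sigma y\ge-Ch^{1/2},\ \sigma\bar y\le Ch\}$. Let $x\in Q_k$ be a point of this set at vertical distance $t$ from $\Gamma$. If $\sigma\bar y(x)\ge0$, then $t\lesssim h$. Otherwise

$$c_0t\le\sigma(y-\bar y)(x)+Ch^{1/2}\le(\sigma y)^+(x_1,\gamma)+t^{1/2}\|\partial_2(y-\bar y)(x_1,\cdot)\|_{L^2}+Ch^{1/2}.$$

Young's inequality, integration over $x_1$ and (3.2) yield

$$\nu_h(P\setminus P_0)\lesssim I+\delta^2+h^{1/2}. \tag{3.5}$$

*Step 4: A lower bound.* Test (1.2) with $y-\bar y$ and (3.1) with $R_h\bar p$. By (A.2), $\|\bar p-R_h\bar p\|_\infty\lesssim h^{1/3}$. We obtain

$$\begin{aligned}J(y,u)-F(\bar u)&\ge\tfrac\alpha2\delta^2+(\bar y-y_d,y-\bar y)-(\bar p,u-\bar u)\\&\ge\tfrac\alpha2\delta^2+\int_\Gamma\theta\bar py\,ds-\int\zeta\bar p\,d\nu_h-Ch^{1/3}.\end{aligned}$$

On $X_h\cap D$, the function $\zeta\bar p$ equals $2|\bar p|$ on $P\setminus P_0$ and vanishes elsewhere. In view of (3.3)–(3.5), we can therefore fix $\eta>0$ such that

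$$\mathcal E\ge F(\bar u)+\tfrac\alpha4\delta^2-Ch^{1/3}. \tag{3.6}$$

*Step 5: A competitor.* Let $0\le\omega\in C_c^\infty(D)$ equal one near $\overline{D'}$. Put

$$z:=\bar y+h^{1/3}\sigma\omega,\qquad u:=\bar u-h^{1/3}\Delta(\sigma\omega).$$

By convex minimization, (2.1) has a solution with $\lambda=\bar\lambda$ in $D$ and $\lambda\in\operatorname{Sign}(y)$ outside $D$. The function $y-R_hz$ satisfies (3.1) with right-hand side $E_h$. As in Step 1, we get $\|\nabla(y-R_hz)\|^2\lesssim h$. By (A.1), $\|y-z\|_\infty\lesssim(h|\log h|)^{1/2}$.

Since $\sigma z\ge h^{1/3}$ on $P_0$ for small $h$, the triple is admissible with $P=P_0$. It satisfies $\mathcal E\le F(\bar u)+Ch^{1/3}$.

There are finitely many sets $P$, and all constraints are weakly closed. Hence $\mathcal E$ has a minimizer $(u_h,y_h,\lambda_h)$, whose set we again call $P$. By (3.6), $\|u_h-\bar u\|\lesssim h^{1/6}$. In particular, the ball constraint is inactive and $u_h\in V_h$.

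*Step 6: The minimizer solves the discrete VI.* Let $v\in V_h$ be supported in $D$ with $\sigma v\ge0$. Small positive multiples of the variation $(v,0)$ are admissible, so $\langle\mu_h,v\rangle\ge0$ by (2.4). We may thus apply Lemma A.3 to $\sigma p_h$, with $q_h=\sigma\bar p$ and $\beta=1/6$. It shows that

$$p_h\to\bar p\quad\text{uniformly on }D'. \tag{3.7}$$

Suppose that $\sigma y_h(x)\ge0$ at some $x\in(X_h\cap D)\setminus P$. Then $\sigma\bar y(x)<0$, and hence $x\in D'$. Let $m:=\nu_h(\{x\})\lesssim h^2$. Take $w$ and $\psi$ from Lemma A.2 at $x$, with $\ell=h^{1/12}$, and set

$$\xi:=2\sigma\mathbb 1_{\{x\}},\qquad v:=2m\sigma\,(\|w\|_\infty\psi-w).$$

Lemmas A.2 and A.3 give

$$\|v\|+\|d(v,\xi)\|\lesssim m\ell^{-1}|\log h|,\qquad|\langle\mu_h,v\rangle|\lesssim m\ell^{1/2}|\log h| .$$

Since $\sigma v\ge0$, the varied triple is admissible, with $P$ replaced by $P\cup\{x\}$. By (2.4) and (3.7), $\mathcal E$ changes by

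$$m\big(-2\sigma p_h(x)+2|\bar p(x)|-\eta+o(1)\big)<0,$$

which is a contradiction. Thus $\sigma y_h<0$ on $(X_h\cap D)\setminus P$. It follows that $\lambda_h\in\operatorname{Sign}(y_h)$ on all of $X_h$, that is, $y_h=S_h(u_h)$.

*Step 7: Local minimality.* Fix $h$. Let $u$ be close to $u_h$, with state $y=S_h(u)$ and multiplier $\lambda$. Put $\xi:=\lambda_h-\lambda$ on $X_h\cap D$ and $\xi:=0$ elsewhere. This function is supported in the zeros of $y_h$, which lie in $P\cap D'$. Hence $\sigma\xi\ge0$.

Testing the difference of the two equations (2.1) with $I_h(\sigma\omega)$ shows that $\int|\xi|\,d\nu_h\to0$ as $u\to u_h$. So $|\xi|<2$ for $u$ near $u_h$, which implies $\sigma y\ge0$ on $P$. Therefore $(u+d,y,\lambda+\xi)$, with $d=d(0,\xi)$, is admissible with the same set $P$. Moreover, by (3.7),

$$J(y,u+d)-J(y,u)=-\int\xi p_h\,d\nu_h+\alpha(u-u_h,d)+\tfrac\alpha2\|d\|^2\le0$$

for $u$ near $u_h$, since the last two terms are $o(\int|\xi|\,d\nu_h)$. We conclude that $F_h(u)\ge J(y,u+d)\ge F_h(u_h)$. By Lemma 2.5, the minimizer is strict. $\square$

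*Remark 3.4.* Assumption 3.2 is easy to satisfy. Take a smooth $\bar y$ that vanishes on $\partial\Omega$ and whose zero set in $\Omega$ is a nondegenerate circle $\{|x|=r\}$. For any constant $\theta>0$, let $\bar p:=\chi\,(1+\theta(|x|-r)^+)$, where $\chi\in C_c^\infty(\Omega)$ equals one near the circle. Then (1.2) and the state equation define $y_d\in L^2(\Omega)$ and $f\in L^\infty(\Omega)$.

### 3.3. Mass Lumping

For mass lumping, the sign of $\theta$ does survive the limit. The conclusion has the C-stationary form familiar from smoothing, cf. [7].

**Proposition 3.5.** *For mass lumping, let $u_h$ be stationary for (P$_h$) with $u_h\to u$ in $L^2(\Omega)$, and let $y=S(u)$. Then $p\in H_0^1(\Omega)$, the functional $\mu:=y-y_d+\Delta p$ is supported in $\{y=0\}$, and $\langle\mu,\varphi p\rangle\ge0$ for all $0\le\varphi\in C_c^\infty(\Omega)$. In particular, a coefficient $\theta$ in (1.2) is nonnegative wherever $p\ne0$.*

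*Proof.* We have $p_h\rightharpoonup p$ in $H_0^1(\Omega)$ and $S_h(u_h)\to y$ uniformly. The statement on the support therefore follows from (2.5). Since $\mu_ip_i\ge0$,

$$0\le\langle\mu_h,I_h(\varphi p_h)\rangle=(S_h(u_h)-y_d,\varphi p_h)-\int_\Omega\big(\varphi|\nabla p_h|^2+p_h\nabla\varphi\cdot\nabla p_h\big)\,dx+O(h).$$

Weak lower semicontinuity completes the proof. $\square$

We next show that the loss of the coefficient is not confined to special data.

**Theorem 3.6 (Spurious Minimizers Near a True One).** *Consider mass lumping on non-obtuse meshes. Let $\bar u$ be a strict local minimizer of (P) with state $\bar y$, and suppose that $\bar p(x_0)\neq0$ at some $x_0\in\mathcal M(\bar y)$. Then, for every $\delta>0$, the following holds in the ball $\{\|u-\bar u\|\le\delta\}$:*

1. *There is $c>0$ such that, for all small $h$, the ball contains at least $\exp(ch^{-1/48})$ strict local minimizers of (P$_h$).*
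2. *The ball contains uncountably many controls that are not stationary for (P), each of which is an $L^2$-limit of strict local minimizers of (P$_h$) along a subsequence of meshes.*

*Proof.* By symmetry, let $\bar p(x_0)>0$. Choose a square $Q$ centered at $x_0$ in which $\bar y$ is transversal with constant $2c_0$ and $\bar p\ge2c_0$. Choose a further square $Q'$ with $\frac12Q\Subset Q'\Subset Q$. Let $\mathcal B$ be a closed ball around $\bar u$ on which $\bar u$ is the only minimizer of $F$, and let

$$\mathcal F:=\{\varphi\in C_c^\infty(\tfrac12Q):\varphi\ge0,\ \|\varphi\|_{C^1}\le1\}.$$

For $\varphi\in\mathcal F$, the functional

$$G_{h,\varphi}(u):=F_h(u)-\sum_{i:\,\lambda_i=1}m_i\varphi(x_i)$$

is weakly lower semicontinuous, because $\lambda$ depends weakly continuously on $u$. Let $u_{h,\varphi}$ be a minimizer over $\mathcal B$.

In Steps 1–3 we consider an arbitrary sequence with $h\to0$ and $\|\varphi\|_\infty\to0$. We write $u_h$ for $u_{h,\varphi}$, $y_h$ for its discrete state, and $g_h:=y_h-y_d$.

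*Step 1: Uniform bounds.* By Lemma A.1, $F(u_h)\to F(\bar u)$. Weak limits of $u_h$ therefore equal $\bar u$, and the term $\frac\alpha2\|u\|^2$ in $J$ gives strong convergence. Hence $u_h$ eventually lies in the interior of $\mathcal B$, and $u_h\in V_h$.

Call a node *exceptional* if $y_i=0$, $\lambda_i=1$ and $\varphi(x_i)>0$. The variations in the proof of Lemma 2.5 give all conditions in (2.5), except for $p_i\ge0$ at exceptional nodes. At such a node, the variation $(0,-\mathbb 1_{\{x_i\}})$ gives $0\le m_i(p_i+C+\varphi(x_i))$. Thus $p_i\ge-C_0$ there, for some $C_0>0$. Consequently, at every node,

$$p_i>0\ \Rightarrow\ \mu_i\ge0,\qquad p_i<-C_0\ \Rightarrow\ \mu_i\le0 .$$

On non-obtuse meshes, $a(b_i,b_j)\le0$ for $i\neq j$. Hence both $z_h:=I_h(p_h^+)$ and $I_h((-p_h-C_0)^+)$ satisfy

$$a(z,b_i)\le(|g_h|,b_i)\qquad\text{at all interior nodes}. \tag{3.8}$$

The discrete maximum principle gives $\|p_h\|_\infty\lesssim1$, and thus $|\mu_i|\lesssim1$.

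By Lemma A.1, $y_h\to\bar y$ in $W^{1,\infty}(\Omega)$, so $y_h$ is transversal in $Q$. By (2.2), there are only $O(1/h)$ exceptional nodes. At all other nodes $\mu_ip_i\ge0$. Therefore

$$\|\nabla p_h\|^2=(g_h,p_h)-\sum_i\mu_ip_i\lesssim1/h. \tag{3.9}$$

*Step 2: A Hölder continuous approximation of $p_h$.* Let $\psi\in C_c^\infty(Q')$ with $\|\Delta\psi\|=1$, and put $v:=\pm h^{1/2}I_h\psi$. Interpolation and inverse estimates give $\|\Delta_hv\|\lesssim h^{1/2}$ and $\|\nabla v\|_\infty\lesssim1$.

Let $Z$ be the set of nodes in $Q'$ with $|y_h|\le|v|$. Choose $\xi$ supported in $Z$ such that $\lambda+\xi\in\operatorname{Sign}(y_h+v)$ at all nodes. The triangles adjacent to $Z$ lie in $\{|y_h|\le|v|+Ch\}$. Hence (2.2) gives

$$\nu_h(Z)\lesssim h^{1/2}\|\nabla\psi\|_1+h .$$

In particular, $\|d(v,\xi)\|^2\lesssim h+\nu_h(Z)\to0$, so the varied control lies in $\mathcal B$. Minimality, (2.4) and the bound on $\|p_h\|_\infty$ yield $-\langle\mu_h,v\rangle\lesssim h+\nu_h(Z)$. That is,

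$$|\langle\mu_h,I_h\psi\rangle|\lesssim\|\nabla\psi\|_1+h^{1/2}.$$

Moreover, $|(g_h,I_h\psi)|\lesssim\|\nabla I_h\psi\|_1$, and $|a(p_h,\psi-I_h\psi)|\lesssim h^{1/2}$ by (3.9). By homogeneity, we arrive at

$$|(p_h,\Delta\psi)|\lesssim\|\nabla\psi\|_1+h^{1/2}\|\Delta\psi\|\qquad\forall\psi\in C_c^\infty(Q').$$

The Hahn–Banach theorem now gives a decomposition $p_h=q_h+r_h$ in $Q'$ with

$$\|r_h\|_{L^2(Q')}\lesssim h^{1/2},\qquad\Delta q_h=\operatorname{div}H_h,\qquad\|H_h\|_\infty\lesssim1 .$$

By interior regularity, $q_h$ is bounded in $W^{1,4}_{\rm loc}(Q')$, and hence locally in $C^{0,1/2}$. Since $q_h\to\bar p$ in $L^2(Q')$, the convergence is locally uniform.

*Step 3: The exceptional nodes are harmless.* By Step 2, $q_h\ge c_0$ on a fixed neighborhood of the closure of $\frac12Q$. At the nodes there, $|p_i^+-q_h(x_i)|\le|p_i-q_h(x_i)|$. We also have $|q_h-I_hq_h|\lesssim h^{1/2}$. By the equivalence of nodal and $L^2$-norms, $\|z_h-q_h\|_{L^2}\lesssim h^{1/2}$ on a smaller neighborhood.

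In view of (3.8), Lemma A.3 shows that $z_h>0$ on $\frac12Q$. Hence $p_i>0$ at all exceptional nodes, and (2.5) holds in full.

The sequence was arbitrary. Given $\delta>0$, there is thus $t_0>0$ such that, for $h\le t_0$ and $\|\varphi\|_\infty\le t_0$,

$$u_{h,\varphi}\text{ is a strict local minimizer of (P}_h),\qquad\|u_{h,\varphi}-\bar u\|\le\delta/2 .$$

By Lemma 2.2, $\|\nabla u_{h,\varphi}\|+\|u_{h,\varphi}\|_4\le K$ with $K$ independent of $\delta$.

*Step 4: An approximate adjoint equation.* Let

$$\mathcal U:=\{u:\|u-\bar u\|\le\delta,\ \|u\|_4\le K+1\}.$$

We may assume that $\delta$ is so small that $\mathcal U\subset\mathcal B$ and that $S(u)$ is transversal in $Q$ with constant $c_0$ for all $u\in\mathcal U$, see Lemma A.1. The same lemma and (2.2) give $|G_{h,\varphi}-G_\varphi|\lesssim h^{1/3}$ on $\mathcal U$.

We apply Lemma 2.3 at $u_{h,\varphi}$ with $s=h^{1/4}$ and $\varepsilon=h^{1/6}$. For small $h$, the control $u_{h,\varphi}+sd_\varepsilon$ lies in $\mathcal U$. Minimality, used for $\pm v$, therefore yields

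$$|\mathcal R_\varphi(u_{h,\varphi};v)|\lesssim h^{1/12}\|v\|_{C^2}\qquad\forall v\in C_c^\infty(Q). \tag{3.10}$$

*Step 5: Counting.* Fix $0\le b\in C_c^\infty(0,1)$ with $b\not\equiv0$, and $0\le\kappa\in C_c^\infty(-R/2,R/2)$ with $\kappa=1$ on $[-R/4,R/4]$. Put

$$\varphi_k(x):=c_1r\,b(x_1/r-k)\,\kappa(x_2),\qquad0\le k<N:=\lfloor R/(2r)\rfloor .$$

If $c_1>0$ is a small constant and $r$ is small, all $2^N$ sums of distinct $\varphi_k$ belong to $\mathcal F$ and are bounded by $t_0$.

Suppose that two such sums, which differ in the term $\varphi_k$, have the same minimizer $u$, and let $y=S(u)$. We subtract the two estimates (3.10) for $v=r\varphi_k$, which is bounded in $C^2$. This gives

$$r^4\lesssim\int_{\mathcal M(y)}\frac{r\varphi_k^2}{|\nabla y|}\,ds\lesssim h^{1/12}.$$

For $r=C_1h^{1/48}$ with $C_1$ large, this is impossible. The first assertion follows.

*Step 6: Non-stationary limits.* Fix $\phi\in\mathcal F$ with $\phi>0$ on $\{0\}\times[-R/4,R/4]$, and let $0<t\le\min\{t_0,1\}$. Along a subsequence, $u_{h,t\phi}$ converges to some $u_t\in\mathcal U$, weakly in $H_0^1(\Omega)$ and strongly in $L^4(\Omega)$. The states $S(u_{h,t\phi})$ converge to $y_t:=S(u_t)$ in $C^1(\bar\Omega)$.

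Using the second estimate in (2.3), we can pass to the limit in (3.10) and obtain $\mathcal R_{t\phi}(u_t;\phi)=0$. In other words,

$$\mathcal R_0(u_t;\phi)=t\int_{\mathcal M(y_t)}\frac{\phi^2}{|\nabla y_t|}\,ds>0 .$$

By Proposition 2.4, $u_t$ is not stationary. The identity also determines $t$ from $u_t$, so the controls $u_t$ are pairwise distinct. $\square$

*Remark 3.7.* The hypothesis of Theorem 3.6 can hold at a unique global minimizer. Let $y_0\in H_0^1(\Omega)$ be smooth, and suppose that its zeros in some closed disc $B\subset\Omega$ form two nondegenerate concentric circles in the interior of $B$. Set $f:=-\Delta y_0+\operatorname{sign}y_0$ and $y_d:=y_0-1$, and let $\bar u$ be a global minimizer.

By Lemma 2.2, $\|\nabla\bar u\|=O(1/\alpha)$. For large $\alpha$, we thus have $\bar y-y_d>0$, and the zeros of $\bar y$ in $B$ form two nested nondegenerate curves. If $\bar p$ vanished on both, (1.2) would give $-\Delta\bar p>0$ in the interior of $B$. This contradicts the strong maximum principle inside the outer curve.

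Finally, in terms of the total force $f+u$, (P) is a nearest point problem in a Hilbert space. Replacing $(y_d,f)$ by $(\frac12(y_d+\bar y),f+\frac12\bar u)$ therefore makes $\frac12\bar u$ the unique global minimizer, with the same state.

## 4. Conclusion

For the planar lasso problem, strong stationarity need not be preserved under mesh refinement once the $L^1$-norm is evaluated by quadrature. Under Assumption 3.2, every bounded and uniformly positive coefficient can take the place of $2/|\nabla y|$, and a more accurate rule does not help. An algorithm that solves the discrete strong stationarity system exactly, and even certifies strict local optimality, may therefore return controls that converge to a non-stationary point. Integrating $|y_h|$ exactly, which only requires cutting each triangle along a line, restores the interface term.

Our proofs use the two-dimensional setting through the logarithmic size of the discrete Green's function, and we have no result in three dimensions. Theorem 3.3 does not cover coefficients that degenerate or adjoint states with zeros on the interface. We do not claim that the exponents $1/6$ and $1/48$ are optimal.

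## Appendix A. Auxiliary Results

On a convex polygon, the Dirichlet Laplacian is $H^2$-regular, and $W^{2,q}$-regular for some $q\in(2,4]$, see [11]. The Ritz projection is uniformly bounded on $W^{1,r}_0(\Omega)$ for $2\le r\le\infty$, see [15]. We also use the standard estimates [3]

$$\|z-R_hz\|_\infty+\|\nabla(z-R_hz)\|\lesssim h\|z\|_{H^2},\qquad\|v\|_\infty\lesssim|\log h|^{1/2}\|\nabla v\|\quad(v\in V_h), \tag{A.1}$$

and

$$\|z\|_\infty\lesssim\|z\|^{1/3}\|z\|_{W^{1,4}}^{2/3},\qquad\|z-R_hz\|\lesssim h\|\nabla z\| . \tag{A.2}$$

**Lemma A.1.** *Every solution of the linear equation (2.1) with $|\lambda|\le1$ satisfies $\|y\|_{W^{1,4}}\lesssim1+\|u\|$. On bounded subsets of $L^2(\Omega)$, it holds $\|S_h(u)-S(u)\|_\infty\lesssim h^{1/3}$. If $u_h\to u$ in $L^2(\Omega)$ and $u_h$ is bounded in $L^4(\Omega)$, then $S(u_h)\to S(u)$ in $C^1(\bar\Omega)$ and $S_h(u_h)\to S(u)$ in $W^{1,\infty}(\Omega)$.*

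*Proof.* Since $|\int\lambda v\,d\nu_h|\lesssim\|v\|_1$ on $V_h$, this functional is represented by a function $\Lambda$ with $\|\Lambda\|_\infty\lesssim1$. Thus $y=R_h\tilde y$, where $-\Delta\tilde y=f+u-\Lambda$. This gives the first claim.

Next, test (1.1) with $S_h(u)$ and the discrete VI with $I_hS(u)$, and add the two inequalities. Since $|\int|v|\,d\nu_h-\|v\|_1|\lesssim h\|\nabla v\|$ on $V_h$, we get $\|\nabla(S_h(u)-S(u))\|^2\lesssim h$. The second claim now follows from (A.1).

For controls bounded in $L^4(\Omega)$, both $S(u_h)$ and $\tilde y$ are bounded in $W^{2,q}(\Omega)$, which embeds compactly into $C^1(\bar\Omega)$. Moreover, $\|\tilde y-R_h\tilde y\|_{W^{1,\infty}}\lesssim h^{1-2/q}$. This proves the last claim. $\square$

In the next two lemmas, $\beta\in(0,1]$ is fixed and $\ell:=h^{\beta/2}$. The point $x$ ranges over a compact set $K_0\subset\Omega$, and $B_r$ is the disc of radius $r$ around $x$.

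**Lemma A.2 (Discrete Mean Value Formula).** *For small $h$, there are $w,\psi\in V_h$ supported in $B_{6\ell}$ such that $\|w\|_\infty\lesssim|\log h|$, $0\le\psi\le1$, and $\psi=1$ on $\operatorname{supp}w$. For all $z\in V_h$ and $c\in\mathbb R$, they satisfy*

$$|a(w,z)-(z(x)-c)|+|\log h|\,|a(\psi,z)|\lesssim\ell^{-1}|\log h|\,\|z-c\|_{L^2(B_{7\ell})}.$$

*Proof.* Let $g\in V_h$ solve $a(g,v)=v(x)$ for all $v\in V_h$. By (A.1), $\|\nabla g\|^2+\|g\|_\infty\lesssim|\log h|$. Take $\chi\in C_c^\infty(B_{2\ell})$ with $\chi=1$ on $B_\ell$ and $|D^k\chi|\lesssim\ell^{-k}$, and put $w:=I_h(\chi g)$.

Write $\hat z:=z-c$. Since $\hat z(x)=a(g,I_h(\chi\hat z))$, integration by parts gives

$$a(w,z)-\hat z(x)=a(I_h(\chi g)-\chi g,\hat z)-(\hat z,2\nabla\chi\cdot\nabla g+g\Delta\chi)+a(g,\chi\hat z-I_h(\chi\hat z)).$$

For piecewise linear $v$, we have

$$\|\nabla(\chi v-I_h(\chi v))\|\lesssim h\ell^{-1}\|\nabla v\|_{L^2(B_{3\ell})}+h\ell^{-2}\|v\|_{L^2(B_{3\ell})}.$$

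Combined with the inverse estimate $h\|\nabla\hat z\|_{L^2(B_{6\ell})}\lesssim\|\hat z\|_{L^2(B_{7\ell})}$, this bounds all three terms as claimed.

Finally, let $\psi:=I_h\tilde\chi$, where $\tilde\chi\in C_c^\infty(B_{5\ell})$ is a similar cut-off with values in $[0,1]$ that equals one on $B_{4\ell}$. Then $a(\psi,z)=a(\psi-\tilde\chi,\hat z)-(\hat z,\Delta\tilde\chi)$, and the same estimates apply. $\square$

**Lemma A.3 (Uniform Convergence of Subsolutions).** *Let $O\subset\Omega$ be an open neighborhood of $K_0$. Let $g_h$ be bounded in $L^2(O)$ and $q_h$ in $C^{0,1/2}(O)$. Suppose that $z_h\in V_h$ satisfies $\|z_h-q_h\|_{L^2(O)}\lesssim h^\beta$ and*

$$\langle\mu_h,v\rangle:=(g_h,v)-a(z_h,v)\ge0\qquad\text{for all }0\le v\in V_h\text{ supported in }O .$$

*Then, uniformly in $x\in K_0$,*

$$\langle\mu_h,\psi\rangle\lesssim\ell^{1/2},\qquad|z_h(x)-q_h(x)|\lesssim\ell^{1/2}|\log h| .$$

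*Proof.* With $c:=q_h(x)$, we have $\|z_h-c\|_{L^2(B_{7\ell})}\lesssim h^\beta+\ell^{3/2}\lesssim\ell^{3/2}$. Lemma A.2 thus gives the first estimate. Since $|w|\le\|w\|_\infty\psi$ and $\mu_h$ is nonnegative, we also obtain

$$|a(w,z_h)|\le|(g_h,w)|+\|w\|_\infty\langle\mu_h,\psi\rangle\lesssim\ell^{1/2}|\log h| .$$

A second application of Lemma A.2 completes the proof. $\square$
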